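# Optimal constants in error bounds for linear complementarity problems of strong $SDD_1$-$B$ matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the linear complementarity problem of a strong $SDD_1$-$B$ matrix $A=B^++C$ of order $n$, Geng and Sun obtained the error bound $(n-1)\theta_S$, where $\theta_S$ is computed from $B^+$ and an index set $S$. We determine how far the factor $n-1$ can be lowered. For matrices with at most $k$ positive off-diagonal entries in each row, $1\le k\le n-1$, the best factor is $\max\{1,k/\max\{1,|S|-k\}\}$. This follows from a finer bound, which is the exact worst case for its parameters when $\theta_S\ge2$. More generally, if $B^+$ is any nonsingular $M$-matrix and the same row condition holds, then the $p$-norm error constant of $A$ is at most $(1+k^{p-1})^{1/p}$ times that of $B^+$. This factor is optimal already for strong $SDD_1$-$B$ matrices and, if $k\le n-2$, even for symmetric positive definite ones.

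**Keywords:** linear complementarity problems; error bound; optimal constant; strong $SDD_1$-$B$ matrices; sign pattern

**Mathematics Subject Classification:** 15A60, 65G50, 90C31, 90C33

## 1. Introduction

Convex quadratic programs, contact problems and discretized free boundary problems all lead to linear complementarity problems [1]. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem $LCP(A,q)$ asks for a vector $x$ with

$$x\ge0,\qquad Ax+q\ge0,\qquad x^T(Ax+q)=0. \tag{1.1}$$

Let $A$ be a $P$-matrix, that is, let all its principal minors be positive. Then (1.1) has exactly one solution $x^*$. Write $r(x)=\min\{x,Ax+q\}$, $D=\operatorname{diag}(d_i)$ and $A_D=I-D+DA$. Chen and Xiang [2] proved that, for $1\le p\le\infty$,

$$\|x-x^*\|_p\le K_p(A)\|r(x)\|_p,\qquad K_p(A):=\max_{d\in[0,1]^n}\|A_D^{-1}\|_p. \tag{1.2}$$

For the $B$-matrices of Peña [3], García-Esnaola and Peña [4] estimated $K_\infty(A)$ by writing $A=B^++C$, where $B^+$ is an $M$-matrix and $C\ge0$ has rank at most one, and proving

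$$\|A_D^{-1}\|_\infty\le(n-1)\|(B_D^+)^{-1}\|_\infty. \tag{1.3}$$

Later bounds for $B$-matrices [5, 6], $B$-Nekrasov matrices [7] and CKV-type $B$-matrices [8] estimate the last norm in new ways and keep the factor $n-1$. Bounds are also available for $MB$-matrices [9] and $B_1$-matrices [10], and the asymptotic optimality of the bound of [4] for certain families is studied in [11]. Building on the strong $SDD_1$ matrices of Wang, Song and Gao [12], Geng and Sun [13] introduced strong $SDD_1$-$B$ matrices and proved

$$K_\infty(A)\le(n-1)\,\theta_S(B^+), \tag{1.4}$$

where $S$ is an index set and $\theta_S$ is recalled in (2.2).

The quantity $\theta_S$ uses both the set $S$ and the sparsity pattern, whereas the factor $n-1$ uses neither. In this paper we find the best factor in terms of $|S|$ and of a bound $k$, $1\le k\le n-1$, on the number of positive off-diagonal entries in a row of $A$. It is

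$$
\begin{cases}
k, & |S|\le k+1,\\[2pt]
\dfrac{k}{|S|-k}, & k+1\le |S|\le 2k,\\[6pt]
1, & |S|\ge 2k.
\end{cases} \tag{1.5}
$$

Thus $n-1$ cannot be improved when $k=n-1$, while for tridiagonal matrices it can be replaced by $2$, and by $1$ if $|S|\ge4$. We also show that (1.3) itself holds with $k$ in place of $n-1$ whenever $B^+$ is a nonsingular $M$-matrix, and we find the optimal factor in every $p$-norm. For $k<n-1$ this improves all the bounds derived from (1.3).

Section 2 contains the comparison lemma on which the proofs rest. The upper bounds are proved in Section 3 and the matching lower bounds in Section 4.

## 2. Preliminaries

Throughout, $n\ge2$, $N=\{1,\dots,n\}$, $S$ is a nonempty subset of $N$ and $\overline S=N\setminus S$. We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector and $[t]_+=\max\{t,0\}$. Inequalities, absolute values and positive parts of vectors are taken componentwise. Put

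$$r_i(A)=\sum_{j\ne i}|a_{ij}|,\qquad r_i^S(A)=\sum_{j\in S\setminus\{i\}}|a_{ij}|.$$

A $Z$-matrix is a real matrix with nonpositive off-diagonal entries. It is a nonsingular $M$-matrix if it has a nonnegative inverse.

**Definition 1.** [12] *A matrix $B=(b_{ij})$ is a strong $SDD_1$ matrix for $S$ if*

- (i) $|b_{ii}|>r_i(B)$ for every $i\in S$ with $r_i^{\overline S}(B)=0$;
- (ii) $|b_{jj}|>r_j(B)$ for every $j\in\overline S$;
- (iii) $(|b_{ii}|-r_i^S(B))|b_{jj}|>r_i^{\overline S}(B)r_j(B)$ whenever $i\in S$, $j\in\overline S$ and $b_{ij}\ne0$.

For $S=N$ this is strict diagonal dominance. Every real matrix $A$ has the splitting

$$A=B^++C,\qquad C=r^+e^T,\qquad r_i^+=\max_{j\ne i}\,[a_{ij}]_+, \tag{2.1}$$

in which $B^+$ is a $Z$-matrix.

**Definition 2.** [4, 9, 13] *The matrix $A$ is a strong $SDD_1$-$B$ matrix for $S$ if $B^+$ has positive diagonal entries and is a strong $SDD_1$ matrix for $S$. It is a $B$-matrix if this holds for $S=N$, and an $MB$-matrix if $B^+$ is a nonsingular $M$-matrix.*

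Let $B$ be a strong $SDD_1$ matrix for $S$ with positive diagonal entries. For $i\in S$ put

$$\alpha_i=b_{ii}-r_i^S(B)>0,\qquad \gamma_i=r_i^{\overline S}(B).$$

The quantity in (1.4) is

$$
\begin{aligned}
\theta_S(B)=\max\Bigg\{&\max_{i\in S:\,\gamma_i=0}\frac1{\min\{\alpha_i,1\}},\quad
\max_{j\in\overline S}\frac1{\min\{b_{jj}-r_j(B),1\}},\\
&\max_{i\in S,\ j\in\overline S:\ b_{ij}\ne0}
\frac{\max\{\alpha_i,1\}+\gamma_i/\min\{b_{jj},1\}}{\alpha_i-\gamma_i r_j(B)/b_{jj}}\Bigg\},
\end{aligned} \tag{2.2}
$$

where maxima over empty sets are omitted. We shall also use

$$\rho_S(B)=\max\Big\{1,\ \max_{i\in S}\frac{\gamma_i}{\alpha_i}\Big\}. \tag{2.3}$$

Both numbers are at least $1$.

**Lemma 1.** [14] *A $Z$-matrix $B$ is a nonsingular $M$-matrix if and only if $Bw>0$ for some $w>0$.*

In particular, if $B$ is a nonsingular $M$-matrix, so is $B_D$ for every $d\in[0,1]^n$.

**Lemma 2.** [13] *Every strong $SDD_1$-$B$ matrix is an $MB$-matrix and a $P$-matrix.*

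The next lemma turns (2.2) and (2.3) into two test vectors, both of which take their largest value on the whole of $S$.

**Lemma 3.** *Let the $Z$-matrix $B$ have positive diagonal entries and be a strong $SDD_1$ matrix for $S$. Let $\theta\ge\theta_S(B)$ and $\rho\ge\rho_S(B)$. Then there are vectors $w,v$ with*

$$
\begin{gathered}
e\le w\le\theta e,\qquad e\le v\le\rho e,\qquad Bw\ge e,\qquad Bv\ge0,\\
w_i=\theta,\quad v_i=\rho\qquad(i\in S).
\end{gathered} \tag{2.4}
$$

*Moreover, if $\theta_S(B)\ge2$, then $\theta_S(B)\ge\rho_S(B)+1$.*

*Proof.* Define $w,v$ on $S$ as in (2.4), and put

$$w_j=\max\Big\{1,\frac{1+\theta r_j(B)}{b_{jj}}\Big\},\qquad
v_j=\max\Big\{1,\frac{\rho\, r_j(B)}{b_{jj}}\Big\}\qquad(j\in\overline S). \tag{2.5}$$

Since $\theta(b_{jj}-r_j(B))\ge1$, we have $w_j\le\theta$ and $v_j\le\rho$. There are three kinds of rows to check.

**Case 1.** If $j\in\overline S$, then $(Bw)_j\ge b_{jj}w_j-\theta r_j(B)\ge1$ and $(Bv)_j\ge b_{jj}v_j-\rho r_j(B)\ge0$.

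**Case 2.** If $i\in S$ and $\gamma_i=0$, then $(Bw)_i=\theta\alpha_i\ge1$ and $(Bv)_i=\rho\alpha_i>0$.

**Case 3.** Let $i\in S$ and $\gamma_i>0$. For each $j\in\overline S$ with $b_{ij}\ne0$, (2.2) gives

$$\theta\alpha_i\ge\max\{\alpha_i,1\}+\gamma_i\Big(\frac1{\min\{b_{jj},1\}}+\frac{\theta r_j(B)}{b_{jj}}\Big)
\ge\max\{\alpha_i,1\}+\gamma_iw_j. \tag{2.6}$$

Also $\rho\alpha_i\ge\gamma_iv_j$, by (2.3) and Definition 1(iii). Averaging these inequalities over $j$ with weights $|b_{ij}|/\gamma_i$ gives $(Bw)_i\ge1$ and $(Bv)_i\ge0$.

Finally, (2.6) with $\theta=\theta_S(B)$ shows that $\theta_S(B)\ge1+\gamma_i/\alpha_i$ whenever $\gamma_i>0$. The last assertion follows. □

Our upper bounds need only a weighted count of the positive entries.

**Definition 3.** *Let $k$ be an integer with $1\le k\le n-1$. A representation $A=B+ue^T$ is a $k$-splitting if $B$ is a $Z$-matrix, $u\ge0$, and*

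$$\sum_{j\ne i}[a_{ij}]_+\le ku_i\qquad(i\in N).$$

*The least $k$ for which (2.1) is a $k$-splitting is denoted by $\kappa(A)$.*

Always $1\le\kappa(A)\le n-1$. If each row has at most $k\ge1$ positive off-diagonal entries, then $\kappa(A)\le k$. Dense matrices can have small $\kappa(A)$ too: if $a_{ij}=2^{-|i-j|}$ for $i\ne j$, then $\kappa(A)\le4$.

**Lemma 4.** *Let $A_h=B_h+u^{(h)}e^T$, $0\le h\le\ell$, be $k$-splittings, and let $D_h$ be nonnegative diagonal matrices. Then*

$$\sum_hD_hA_h=\sum_hD_hB_h+\Big(\sum_hD_hu^{(h)}\Big)e^T$$

*is a $k$-splitting. In particular, if $\kappa(A)\le k\le n-1$, then $A_D=B_D^++(Dr^+)e^T$ is a $k$-splitting.*

*Proof.* The function $[\,\cdot\,]_+$ is subadditive and positively homogeneous, which gives the first assertion. For the second, note that $I=I+0e^T$ is a $k$-splitting. □

The following lemma is our main tool. As in the usual maximum principle for diagonally dominant matrices [15], we examine one extremal row. Here that row yields an inequality for all components of the vector together.

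**Lemma 5.** *Let $A=B+ue^T$ be a $k$-splitting in which $B$ is a nonsingular $M$-matrix. Let $w,v>0$ and $y$ satisfy*

$$Bv\ge0,\qquad |Ay|<Bw,\qquad e^Ty\le0.$$

*Then $y\ge-w$. If, in addition, $\mu:=\max_j(y_j-w_j)/v_j$ is positive, then there is a set $P\subset N$ with $|P|=k$ such that*

$$\sum_{j\notin P}(w_j+\mu v_j)+\sum_{j\in P}y_j<0. \tag{2.7}$$

*Proof.* We have $B(w+y)=Bw+Ay-(e^Ty)u>0$, so $w+y\ge0$.

Suppose that $\mu>0$, and put $z=w+\mu v$ and $\delta=z-y$. Then $\delta\ge0$, and $\delta_i=0$ for some $i$. For this $i$,

$$(Bz)_i\ge(Bw)_i>(Ay)_i=(Bz)_i+u_ie^Tz-\sum_{j\ne i}a_{ij}\delta_j.$$

Let $P\subseteq N\setminus\{i\}$ index $k$ largest of the numbers $\delta_j$, $j\ne i$. The coefficients $[a_{ij}]_+$, $j\ne i$, lie in $[0,u_i]$ because $B$ is a $Z$-matrix, and their sum is at most $ku_i$. Hence

$$u_ie^Tz<\sum_{j\ne i}[a_{ij}]_+\delta_j\le u_i\sum_{j\in P}\delta_j.$$

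The strict inequality forces $u_i>0$. Dividing by $u_i$ gives (2.7). □

## 3. Error bounds for linear complementarity problems involving strong $SDD_1$-$B$ matrices

We begin with the replacement for (1.3). Put

$$c_p(k)=(1+k^{p-1})^{1/p}\quad(1\le p<\infty),\qquad c_\infty(k)=k.$$

**Theorem 1.** *Let $A$ be an $MB$-matrix, let $\kappa(A)\le k\le n-1$ and let $1\le p\le\infty$. Then, for every $d\in[0,1]^n$,*

$$\|A_D^{-1}\|_p\le c_p(k)\,\|(B_D^+)^{-1}\|_p. \tag{3.1}$$

*Consequently, $K_p(A)\le c_p(k)K_p(B^+)$.*

*Proof.* Put $B=B_D^+$ and take $y\in\mathbb R^n$. Replacing $y$ by $-y$ if necessary, assume $e^Ty\le0$. For $\varepsilon>0$ let

$$w=v=B^{-1}(|A_Dy|+\varepsilon e)>0.$$

By Lemma 4, we may apply Lemma 5 to $A_D$. It gives $[-y]_+\le w$. If $y\le w$, then $\|y\|_p\le\|w\|_p$. Otherwise (2.7) holds. Since $w+\mu v\ge[y]_+$, it implies

$$\sum_{j\in N}[y_j]_+\le\sum_{j\in P}[-y_j]_+\le\sum_{j\in P}w_j\le k^{1-1/p}\|w\|_p.$$

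For $p=\infty$ this gives $\|y\|_\infty\le k\|w\|_\infty$. For $p<\infty$ it gives

$$\|y\|_p^p\le\|[-y]_+\|_p^p+\|[y]_+\|_1^p\le(1+k^{p-1})\|w\|_p^p.$$

Thus $\|y\|_p\le c_p(k)\|w\|_p$ in all cases. Letting $\varepsilon\to0$, we obtain

$$\|y\|_p\le c_p(k)\|B^{-1}\|_p\|A_Dy\|_p.$$

Hence $A_D$ is nonsingular and (3.1) holds. □

**Remark 1.** By Theorem 1, the bounds of [4–8, 13] that are obtained from (1.3) remain true with $\kappa(A)$ in place of $n-1$. In the Euclidean norm the factor is $\sqrt{\kappa(A)+1}$.

For strong $SDD_1$-$B$ matrices the set $S$ gives a further gain. For integers $1\le k\le n-1$ and $1\le s\le n$, put

$$g=\max\{1,s-k\},\qquad m=n-k-g\ge0, \tag{3.2}$$

and define

$$F(\theta,\rho)=F_{n,k,s}(\theta,\rho)=\theta+\frac{\rho\,[(k-g)\theta-m]_+}{g\rho+m}. \tag{3.3}$$

**Lemma 6.** *Let $A=B+ue^T$ be a $k$-splitting, and suppose that (2.4) holds for some $w,v$ and a set $S$ with $|S|=s$. Then $A$ is nonsingular and $\|A^{-1}\|_\infty\le F(\theta,\rho)$.*

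*Proof.* It suffices to show that $\|Ay\|_\infty<1$ implies $\|y\|_\infty\le F(\theta,\rho)$. We may assume $e^Ty\le0$. By Lemma 1, $B$ is a nonsingular $M$-matrix, so Lemma 5 applies and gives $y\ge-\theta e$.

Suppose that $y_l=\theta+\tau$ for some $l$ and some $\tau>0$. Then $\mu\ge\tau/\rho>0$, and $z=w+\mu v$ satisfies

$$z_j\ge\theta+\tau\quad(j\in S\cup\{l\}),\qquad z_j\ge1+\tau/\rho\quad(j\in N).$$

Let $P$ be the set in (2.7).

**Case 1.** Let $l\notin P$. The set $N\setminus(P\cup\{l\})$ has $(g-1)+m$ elements, and at least $[s-k-1]_+=g-1$ of them lie in $S$. Therefore (2.7) gives

$$g(\theta+\tau)+m(1+\tau/\rho)-k\theta<0. \tag{3.4}$$

**Case 2.** Let $l\in P$. The set $N\setminus P$ has $g+m$ elements, and at least $g-1$ of them lie in $S$. Therefore (2.7) gives

$$(g-1)(\theta+\tau)+(m+1)(1+\tau/\rho)+(\theta+\tau)-(k-1)\theta<0,$$

which also implies (3.4).

Inequality (3.4) says that $\tau<\rho((k-g)\theta-m)/(g\rho+m)$. Hence $y_l\le F(\theta,\rho)$, as required. □

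**Theorem 2.** *Let $A$ be a strong $SDD_1$-$B$ matrix for $S$, with $|S|=s$ and $\kappa(A)\le k\le n-1$. If $\theta\ge\theta_S(B^+)$ and $\rho\ge\rho_S(B^+)$, then*

$$K_\infty(A)\le F_{n,k,s}(\theta,\rho)\le\max\Big\{1,\frac{k}{\max\{1,s-k\}}\Big\}\,\theta. \tag{3.5}$$

*Proof.* Take $w,v$ from Lemma 3 for $B^+$. For every $d\in[0,1]^n$,

$$B_D^+w=(I-D)w+DB^+w\ge e,\qquad B_D^+v=(I-D)v+DB^+v\ge0.$$

Lemmas 4 and 6 give the first inequality. The second holds because the fraction in (3.3) is at most $[k-g]_+\theta/g$. □

The choice $S=N$ sharpens the bound $(n-1)/\min\{\beta,1\}$ of [4].

**Corollary 1.** *Let $A$ be a $B$-matrix with $\kappa(A)\le k\le n-1$. Write $B^+=(b_{ij})$ and $\beta=\min_i\{b_{ii}-r_i(B^+)\}$. Then*

$$K_\infty(A)\le\frac{\max\{1,\,k/(n-k)\}}{\min\{\beta,1\}}.$$

Geng and Sun [13] proposed extending their bounds to the extended vertical problem

$$R(x):=\min\{A_0x+q_0,\dots,A_\ell x+q_\ell\}=0. \tag{3.6}$$

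Lemma 6 provides such an extension. A *row representative* of $A_0,\dots,A_\ell$ is a matrix whose $i$th row, for each $i$, is the $i$th row of one of these matrices. By a theorem of Gowda and Sznajder [16], (3.6) is uniquely solvable for all $q_0,\dots,q_\ell$ exactly when the determinants of all row representatives are nonzero and of one sign.

**Theorem 3.** *Let $\kappa(A_h)\le k\le n-1$ for $0\le h\le\ell$. Suppose that every row representative is a strong $SDD_1$-$B$ matrix for the same set $S$, $|S|=s$, and satisfies $\theta_S(B^+)\le\theta$ and $\rho_S(B^+)\le\rho$. Then (3.6) has a unique solution $x^*$, and*

$$\|x-x^*\|_\infty\le F_{n,k,s}(\theta,\rho)\|R(x)\|_\infty\qquad(x\in\mathbb R^n).$$

*Proof.* Let $w$ be the componentwise maximum of the vectors constructed in Lemma 3 for $B_0^+,\dots,B_\ell^+$, and define $v$ in the same way. Fix $h$. For $j\in\overline S$, Case 1 of that lemma gives $(B_h^+w)_j\ge1$.

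Now form a representative by taking the rows in $S$ from $A_h$, and each row $j\in\overline S$ from a matrix at which the maximum $w_j$ is attained. For this representative, (2.5) produces exactly $w$. Hence $(B_h^+w)_i\ge1$ for $i\in S$ as well. The same argument gives $B_h^+v\ge0$.

By Lemmas 4 and 6, every matrix $M=\sum_hD_hA_h$ with nonnegative diagonal $D_h$ and $\sum_hD_h=I$ is nonsingular and satisfies $\|M^{-1}\|_\infty\le F(\theta,\rho)$. These matrices form a convex set containing all row representatives. Their determinants therefore have one sign, so $x^*$ exists and is unique.

We finish with the mean value argument of [17]. For $y=x-x^*$, the number $R_i(x)=R_i(x)-R_i(x^*)$ lies between $\min_h(A_hy)_i$ and $\max_h(A_hy)_i$. Thus $R(x)=My$ for one of the matrices $M$ above, and the bound follows. □

The hypotheses of Theorem 3 involve at most two rows at a time, so they can be checked without listing the representatives. Two examples illustrate Theorem 2.

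**Example 1.** The $B$-matrix

$$A=\begin{pmatrix}0.7&-0.2&-0.2&-0.2\\0&0.5&0.1&0.1\\0&0.1&0.4&0.1\\0&0.2&0.2&0.6\end{pmatrix}$$

of [13, Example 4] has $\kappa(A)=2$. The bound of [4] is $30$, and Corollary 1 gives $10$. For $S=\{1\}$ we find $\theta_S(B^+)=6.25$ and $\rho_S(B^+)=1$. Then (1.4) gives $18.75$ (the value reported in [13] is $25$), and Theorem 2 gives $8.875$.

This matrix is strictly diagonally dominant, so bounds for $H$-matrices also apply to it. They do not apply to the next one.

**Example 2.** For $n\ge5$, let

$$A=\begin{pmatrix}
2&1&1&&&\\
1&2&1&&&\\
1&1&2&-(n+3)&&\\
&&-1&8n&-1&\\
&&&\ddots&\ddots&\ddots\\
&&&&-1&8n
\end{pmatrix}.$$

The comparison matrix of the leading $3\times3$ block is singular, so $A$ is not an $H$-matrix. Its third row sum is negative, so it is not a $B$-matrix.

For $S=\{1,2,3\}$ we have $\alpha_i=1$, $\gamma_1=\gamma_2=n-3$ and $\gamma_3=2n$. Thus $A$ is a strong $SDD_1$-$B$ matrix with $\theta_S(B^+)=4n+2$, $\rho_S(B^+)=2n$ and $\kappa(A)=2$. The choice $d=(1,1,1,0,\dots,0)$ and Theorem 2 give

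$$\frac{3n+14}4\le K_\infty(A)\le4n+2+\frac{2n(3n+5)}{3n-3}.$$

The new bound has the correct order $n$, whereas (1.4) equals $(n-1)(4n+2)$. For $n=500$, the bound falls from $998998$ to less than $3008$.

## 4. Lower bounds for linear complementarity problems involving strong $SDD_1$-$B$ matrices

We now show that Theorems 1 and 2 are optimal. For $a>t>0$ and $\theta\ge1$, let

$$T(a,t,\theta)=\begin{pmatrix}a&te^T&0\\0&\theta^{-1}I_k&0\\0&0&I_{n-k-1}\end{pmatrix}. \tag{4.1}$$

Its part $B^+$ differs from it only in the first row, which becomes

$$(a-t,\ \underbrace{0,\dots,0}_{k},\ \underbrace{-t,\dots,-t}_{n-k-1}).$$

Direct inversion gives

$$\|T(a,t,\theta)^{-1}\|_\infty=\max\Big\{\theta,\frac{1+kt\theta}{a}\Big\}. \tag{4.2}$$

**Theorem 4.** *Let $1\le k\le n-1$, $1\le s\le n$, $\rho\ge1$ and $\theta\ge\rho+1$. Consider the matrices $A$ of order $n$ that have at most $k$ positive off-diagonal entries in each row and are strong $SDD_1$-$B$ matrices for a set $S$ with*

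$$|S|=s,\qquad\theta_S(B^+)\le\theta,\qquad\rho_S(B^+)\le\rho.$$

*Over these matrices,*

$$\sup K_\infty(A)=F_{n,k,s}(\theta,\rho).$$

*If $k\le n-2$ and $s\le n-1$, the supremum is attained by a matrix with $\theta_S(B^+)=\theta$ and $\rho_S(B^+)=\rho$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, take $g,m$ from (3.2) and put

$$S=\{1,\dots,s\},\qquad b=\frac1{\theta-\rho}\le1,\qquad A=T(b+gt,t,\theta).$$

Of the entries $-t$ in the first row of $B^+$, exactly $g-1$ lie in columns of $S$ and $m$ lie in columns of $\overline S$. Hence $\alpha_1=b$ and $\gamma_1=mt$. All other rows have zero off-diagonal entries, so Definition 1 holds for every $t>0$. Rows $2,\dots,k+1$ contribute $\theta$ to (2.2), and the later rows contribute $1$.

**Case 1.** Let $m\ge1$, which means $k\le n-2$ and $s\le n-1$. Choose $t=\rho b/m$. Then $\rho_S(B^+)=\rho$. The first row contributes $(1+\rho b)/b=\theta$ to (2.2), so $\theta_S(B^+)=\theta$. Moreover,

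$$\frac{1+kt\theta}{b+gt}=\frac{m(\theta-\rho)+k\rho\theta}{m+g\rho}
=\theta+\frac{\rho((k-g)\theta-m)}{g\rho+m}.$$

By (4.2), $K_\infty(A)\ge\|A^{-1}\|_\infty=F(\theta,\rho)$.

**Case 2.** Let $m=0$. The first row contributes $1/b<\theta$ to (2.2). Thus $\theta_S(B^+)=\theta$ and $\rho_S(B^+)=1$ for every $t$. As $t\to\infty$, (4.2) tends to $\max\{\theta,k\theta/g\}=F(\theta,\rho)$. □

By Lemma 3, the condition $\theta\ge\rho+1$ covers every pair $(\theta_S,\rho_S)$ that can occur with $\theta_S\ge2$. We do not claim that $F$ is the exact worst case for $\theta<2$. That range plays no part in determining the best factor.

**Corollary 2.** *Fix $n$, $1\le k\le n-1$ and $1\le s\le n$. Consider all strong $SDD_1$-$B$ matrices of order $n$ for a set $S$ of size $s$, with at most $k$ positive off-diagonal entries in each row. The least constant $c$ such that $K_\infty(A)\le c\,\theta_S(B^+)$ for all of them is*

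$$c=\max\Big\{1,\frac k{\max\{1,s-k\}}\Big\}.$$

*In particular, the factor in Corollary 1 is optimal.*

*Proof.* This constant is valid by Theorem 2. By Theorem 4, every valid constant is at least $F(\theta,\theta-1)/\theta$ for all $\theta\ge2$. This ratio tends to $1+[k-g]_+/g=\max\{1,k/g\}$ as $\theta\to\infty$. □

Next we show that the factor in Theorem 1 cannot be lowered even if the sign of every entry is known.

**Theorem 5.** *Prescribe a sign $+$, $-$ or $0$ for each off-diagonal position of an $n\times n$ matrix, with at least one sign $+$. Let $k$ be the largest number of signs $+$ in a row. Then, for $1\le p\le\infty$,*

$$\sup\frac{K_p(A)}{K_p(B^+)}=c_p(k),$$

*where $A$ ranges over the strong $SDD_1$-$B$ matrices with this sign pattern.*

*Proof.* The upper bound is Theorem 1. After a simultaneous permutation of rows and columns, assume that the signs $+$ of the first row are in columns $2,\dots,k+1$.

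First consider $A=T(1+t,t,t^2)$ with $t\ge n$. Up to a simultaneous permutation, $(B_D^+)^{-1}$ is the direct sum of two blocks. One is diagonal with entries in $[1,t^2]$. The other is an identity matrix with at most $n-2$ additional entries, each equal to $d_1t$. Hence

$$K_p(B^+)\le\max\{t^2,1+(n-2)t\}=t^2.$$

For $f=e_2+\dots+e_{k+1}$ we have

$$A^{-1}f=t^2\Big(f-\frac{kt}{1+t}e_1\Big).$$

Therefore

$$\frac{K_p(A)}{K_p(B^+)}\ge\frac{\big\|f-\frac{kt}{1+t}e_1\big\|_p}{\|f\|_p}\longrightarrow c_p(k)\qquad(t\to\infty).$$

Now fix $t$. In each off-diagonal position where $A$ is zero but the prescribed sign is not, insert $\varepsilon$ or $-\varepsilon$ according to that sign. The new matrix has the required pattern. As $\varepsilon\to0$, the diagonal entries of its part $B^+$ have positive limits, $r_1(B^+)$ stays bounded, and $r_j(B^+)\to0$ for $j\ne1$. It is therefore a strong $SDD_1$-$B$ matrix for $S=\{1\}$ when $\varepsilon$ is small.

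The map $A\mapsto B^+$ is continuous, and $K_p$ is continuous on the $P$-matrices because $[0,1]^n$ is compact. Letting first $\varepsilon\to0$ and then $t\to\infty$ completes the proof. □

The matrices (4.1) are triangular, whereas quadratic programs with nonnegativity constraints give symmetric matrices. Symmetry does not lower the factor either.

**Theorem 6.** *Let $1\le k\le n-2$. For all large $t$ there is a symmetric positive definite strong $SDD_1$-$B$ matrix $A=A(t)$ of order $n$, with at most $k$ positive off-diagonal entries in each row, such that*

$$\lim_{t\to\infty}\frac{K_p(A)}{K_p(B^+)}=c_p(k)\qquad\text{for every }1\le p\le\infty.$$

*Proof.* Put $J=\{2,\dots,k+1\}$, $S=\{1\}\cup J$ and $m=n-k-1\ge1$. Let the nonzero entries of $A$ be

$$a_{11}=1+t,\qquad a_{nn}=t^7,\qquad a_{hh}=1\quad(k+1<h<n),$$

$$a_{jj}=t^2+t,\qquad a_{1j}=a_{j1}=t,\qquad a_{jn}=a_{nj}=-t^4\qquad(j\in J).$$

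Then $r_i^+=t$ on $S$ and $r_i^+=0$ on $\overline S$. For $B^+=(b_{ij})$ we obtain $b_{1j}=b_{j1}=0$ for $j\in J$, and

$$\alpha_1=1,\quad\gamma_1=mt,\qquad\alpha_j=t^2-(k-1)t,\quad\gamma_j=t^4+mt\quad(j\in J).$$

Also $r_h(B^+)/b_{hh}\le kt^{-3}$ for $h\in\overline S$. Thus Definition 1 holds for large $t$. By Lemma 2, $A$ is a symmetric $P$-matrix, so it is positive definite.

To bound $K_p(B^+)$ from above, define $w_i=(1+\gamma_i)/\alpha_i$ on $S$ and $w_h=1$ on $\overline S$. Then $w_1=1+mt$ and $w_j=(1+o(1))t^2$ for $j\in J$. For large $t$ we have $w\ge e$ and

$$(B^+w)_i=1\quad(i<n),\qquad(B^+w)_n=t^7-kt^4w_2\ge1.$$

Hence $B_D^+w\ge e$, and $|(B_D^+)^{-1}f|\le\|f\|_\infty w\le\|f\|_pw$ for all $f$ and $D$. It follows that

$$K_p(B^+)\le\|w\|_p=(k^{1/p}+o(1))t^2. \tag{4.3}$$

To bound $K_p(A)$ from below, take $d=(1,\dots,1,0)$. The solution of $A_Dy=e_n$ has $y_n=1$, $y_h=0$ for $k+1<h<n$, and

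$$y_j=\omega\quad(j\in J),\qquad y_1=-\frac{kt}{1+t}\,\omega,\qquad
\omega=\frac{t^4}{t^2+t-kt^2/(1+t)}.$$

Since $\omega=(1+o(1))t^2$,

$$K_p(A)\ge\|y\|_p=(k^{1/p}c_p(k)+o(1))t^2. \tag{4.4}$$

The result follows from (4.3), (4.4) and Theorem 1. □

**Remark 2.** These lower bounds apply to the actual errors, and not only to the constant in (1.2). Each lower estimate of $K_p(A)$ above uses some $d\in\{0,1\}^n$. For such $d$, put $x^*=d$ and $q=e-d-Ad$. Then $x^*$ solves $LCP(A,q)$, and $r(x^*+y)=A_Dy$ for all small $y$. Hence no constant smaller than $\|A_D^{-1}\|_p$ is valid in (1.2) for this $q$.

**Remark 3.** The proof of (1.3) in [4] estimates the two factors of

$$A_D^{-1}=\big(I+(B_D^+)^{-1}DC\big)^{-1}(B_D^+)^{-1}$$

separately. This cannot give Theorem 1. For $A=T(1+t,t,\theta)$ and $D=I$, the first factor has infinity norm $(1+(n-1)t)/(1+t)$, which tends to $n-1$ even when $k=1$.

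## 5. Conclusions

For strong $SDD_1$-$B$ matrices with at most $k$ positive off-diagonal entries in each row, the optimal replacement for the factor $n-1$ in the bound of Geng and Sun is (1.5). When $\theta_S\ge2$, the function (3.3) is the exact worst case in terms of $n$, $k$, $|S|$, $\theta_S$ and $\rho_S$, so a better bound must use further information about the matrix. For $MB$-matrices under the same row condition, the optimal factor between the $p$-norm error constants of $A$ and $B^+$ is $(1+k^{p-1})^{1/p}$.

For fixed $k$ these factors stay bounded as $n$ grows, although $\theta_S$ itself may grow, as in Example 2. The exact worst case for $1\le\theta_S<2$ is not determined here.

## References

1. R. W. Cottle, J. S. Pang, R. E. Stone, *The linear complementarity problem*, San Diego: Academic Press, 1992.
2. X. J. Chen, S. H. Xiang, Computation of error bounds for P-matrix linear complementarity problems, *Math. Program.*, **106** (2006), 513–525.
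3. J. M. Peña, A class of P-matrices with applications to the localization of the eigenvalues of a real matrix, *SIAM J. Matrix Anal. Appl.*, **22** (2001), 1027–1037.
4. M. García-Esnaola, J. M. Peña, Error bounds for linear complementarity problems for B-matrices, *Appl. Math. Lett.*, **22** (2009), 1071–1075.
5. C. Q. Li, M. T. Gan, S. R. Yang, A new error bound for linear complementarity problems for B-matrices, *Electron. J. Linear Algebra*, **31** (2016), 476–484.
6. L. Gao, C. Q. Li, An improved error bound for linear complementarity problems for B-matrices, *J. Inequal. Appl.*, **2017** (2017), 144.
7. C. Q. Li, P. F. Dai, Y. T. Li, New error bounds for linear complementarity problems of Nekrasov matrices and B-Nekrasov matrices, *Numer. Algor.*, **74** (2017), 997–1009.
8. X. Song, L. Gao, CKV-type B-matrices and error bounds for linear complementarity problems, *AIMS Mathematics*, **6** (2021), 10846–10860.
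9. T. T. Chen, W. Li, X. Wu, S. Vong, Error bounds for linear complementarity problems of MB-matrices, *Numer. Algor.*, **70** (2015), 341–356.
10. Y. Hu, J. Z. Liu, W. L. Zeng, The Schur complements for $SDD_1$ matrices and their application to linear complementarity problems, arXiv:2504.14308, 2025.
11. M. García-Esnaola, J. M. Peña, On the asymptotic optimality of error bounds for some linear complementarity problems, *Numer. Algor.*, **80** (2019), 521–532.
12. Y. H. Wang, X. N. Song, L. Gao, An infinity norm bound for the inverse of strong $SDD_1$ matrices with applications, *Japan J. Indust. Appl. Math.*, **40** (2023), 1287–1304.
13. Y. J. Geng, D. S. Sun, Error bounds for linear complementarity problems of strong $SDD_1$ matrices and strong $SDD_1$-$B$ matrices, *AIMS Mathematics*, **8** (2023), 27052–27064.
14. A. Berman, R. J. Plemmons, *Nonnegative matrices in the mathematical sciences*, New York: Academic Press, 1979.
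15. J. M. Varah, A lower bound for the smallest singular value of a matrix, *Linear Algebra Appl.*, **11** (1975), 3–5.
16. M. S. Gowda, R. Sznajder, The generalized order linear complementarity problem, *SIAM J. Matrix Anal. Appl.*, **15** (1994), 779–795.
17. C. Zhang, X. J. Chen, N. H. Xiu, Global error bounds for the extended vertical LCP, *Comput. Optim. Appl.*, **42** (2009), 335–352.
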